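\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\Hs}{\mathcal H}
\newcommand{\G}{\mathbb G}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Qn}{\mathbb Q_n}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bawe}{\hat\beta_{AWE}}

\title{Kernel-Based Functional Balancing for Compositional Treatments\\ under Arbitrarily Weak Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider inference on the linear projection of the mean potential outcome when the treatment is a composition. \citet{kw} proved that their augmented weighted estimator (AWE) is asymptotically normal around a sample-dependent target, assuming bounded oracle weights and stability of the fitted weights. For the same estimator and a larger class of kernels, we prove a Gaussian approximation around the population target with no overlap condition beyond positivity. The oracle weights may have infinite variance, and nothing is assumed about the fitted weights. The approximation yields confidence regions that do not require the convergence rate to be known. For weights tailored to one reallocation effect, we find a necessary and sufficient condition for the ordinary $t$-statistic to be asymptotically standard normal. When the efficiency bound is infinite, we also determine the shortest length of an honest equal-tailed interval under Gaussian errors, including the constant, and attain it without knowing the design law or the variance function.
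\end{abstract}

\section{Introduction}\label{s:intro}

A daily schedule, a diet and a budget each divide a fixed total among several uses. When such a composition is the treatment, poor overlap is to be expected near the boundary of the simplex: a nearly zero share of paid work, for instance, is common in some groups and rare in others. The simplest parametric model already has this feature. If the treatment is $\mathrm{Dirichlet}(1,\dots,1)$ in one covariate stratum and $\mathrm{Dirichlet}(q,1,\dots,1)$ in another, the oracle weights are unbounded for every $q>1$ and have infinite variance for every $q\ge2$.

\citet{kw} adapted the kernel balancing method of \citet{wc} to compositional treatments. Their augmented weighted estimator (AWE) combines nonnegative balancing weights with kernel ridge regression (KRR). Their Theorems~4 and~5 give $\sqrt n$-consistency, and asymptotic normality around a quantity that depends on the sample. The proofs require bounded oracle weights, an entropy bound and a polynomial rate for the outcome fit. Normality further requires a growth condition and an eigenvalue condition on the fitted weights. These results give no confidence region for the population effect, and they exclude the Dirichlet model above.

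Related theory divides according to whether the semiparametric efficiency bound is finite. When it is, \citet{hmz} proved efficiency of kernel minimax weights under strict overlap, and \citet{kong} treated more general unaugmented estimators. \citet{hw} proved efficiency of augmented minimax linear estimators with a Riesz representer that need only be square integrable. In all of this work the weights converge to a fixed square-integrable function.

When the bound is infinite, the parametric rate is lost \citep{kt}. \citet{mw} and \citet{dorn} developed inference for trimmed or thresholded inverse probability weights under tail conditions on the propensity score. For an outcome function in a reproducing kernel Hilbert space (RKHS), \citet{mou} determined the minimax mean squared error up to constants, under regularity conditions on the kernel, and \citet{shirota} obtained rates with an auxiliary sample. \citet{ak18,ak21}, following \citet{donoho}, constructed bias-aware intervals that remain valid without overlap and whose optimality is conditional on the design. \citet{tz} proved central limit theorems for irregular functionals of KRR with Sobolev kernels, for designs that behave like a density bounded away from zero. To our knowledge, no limit theory is available for nonnegative balancing weights with an infinite efficiency bound, and the optimal interval length for a general random design and kernel is known at most up to a constant.

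This paper supplies both. We show that the fitted weights follow a deterministic sequence of population weights, even when that sequence diverges in mean square. This gives an asymptotically linear expansion of the AWE around the population target, a variance estimator, and valid confidence regions under positivity. The idea of a representer that changes with $n$ is familiar from sieve inference \citep{cl}, and \citet{bf} studied population balancing problems without a density ratio. Our contribution is a comparison of the sample and population problems that needs no tail, density, eigenvalue or eigenfunction condition. We then use it to characterize when the usual Wald interval can be trusted and to find the exact optimal length of an honest interval.

Section~\ref{s:prelim} fixes the setting. Sections~\ref{s:method} and~\ref{s:awe} define the weights, estimators and intervals. Section~\ref{s:theory} states the results, and Section~\ref{s:example} works out the Dirichlet model. Proofs are in the appendices.

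\section{Preliminaries}\label{s:prelim}

\subsection{Causal Framework and Target Parameter}

We observe independent copies $(A_i,X_i,Y_i)$, $i=1,\dots,n$, of $(A,X,Y)$, where $A$ lies in the unit simplex of $\mathbb R^L$ and $L$ is fixed. Let $P$ be the law of $Z=(A,X)$ and let $Q=P_A\otimes P_X$ be the product of its marginals. Put
\[
m(z)=\E[Y\mid Z=z],\qquad \varepsilon=Y-m(Z),\qquad \sigma^2(z)=\E[\varepsilon^2\mid Z=z],\qquad \Sigma=\E[AA\T].
\]
We write $Pf=\int f\,dP$, $\Pn f=n^{-1}\sum_if(Z_i)$, $\Qn f=n^{-2}\sum_{i,j}f(A_i,X_j)$ and $\hat\Sigma=\Pn AA\T$. The symbol $\Pn$ also denotes sample averages involving outcomes or weight vectors, and $|\cdot|$ is the Euclidean norm.

Under consistency, positivity and unconfoundedness, $\E[Y(a)]$ equals $\bar m(a)=\E[m(a,X)]$. The target of \citet{kw} is the coefficient of its best linear approximation,
\[
\beta^*=\Sigma^{-1}Q(Am).
\]
A reallocation effect is a contrast $\theta=c\T\beta^*$, where $c\neq0$ has entries summing to zero. Our general results allow any fixed $c$.

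\subsection{Oracle Weights and Overlap}

By positivity we mean that $P$ and $Q$ have the same null sets. This follows from the density formulation in \citet{kw}, and it also permits compositions with exact zeros. The oracle weight $w^*=dQ/dP$ is then positive and integrable, but it need not have any higher moment.

Even if $m$ were known, estimating the two marginals would cause an error. Its influence function is
\[
\psi_0(a,x)=\Sigma^{-1}\bigl[a\{\bar m(a)-a\T\beta^*\}+\nu(x)\bigr]-\beta^*,
\qquad \nu(x)=\E[A\,m(A,x)].
\]

\section{Kernel-Based Balancing and Its Population Counterpart}\label{s:method}

\subsection{Nonnegative Balancing Weights}

Let $\Hs$ be an RKHS with kernel $K$ and norm $\|\cdot\|$. Write $K_z=K(z,\cdot)$, and let $\Hs(B)$ be the closed ball of radius $B$. For a fixed $\lambda>0$, the weights $\hat w$ of \citet{kw} attain
\begin{equation}\label{eq:sample}
\hat R=\min_{w\in\mathbb R^n_+}\Bigl\{\sup_{f\in\Hs(1)}\bigl|\hat\Sigma^{-1}\{\Pn(wAf)-\Qn(Af)\}\bigr|^2+\frac\lambda n\Pn\bigl(|\hat\Sigma^{-1}A|^2w^2\bigr)\Bigr\}.
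\end{equation}
We compare this with the population problem
\begin{equation}\label{eq:pop}
R(\tau)=\min_{w\in L^2(P),\,w\ge0}\Bigl\{\sup_{f\in\Hs(1)}\bigl|\Sigma^{-1}\{P(wAf)-Q(Af)\}\bigr|^2+\tau P\bigl(|\Sigma^{-1}A|^2w^2\bigr)\Bigr\}.
\end{equation}
Let $R_n=R(\lambda/n)$, and let $w_n$ be the corresponding minimizer. Weak overlap forces $w_n$ to be large in regions with few observations, and $R_n$ measures the resulting cost.

\subsection{Weights for a Single Contrast}

Problem \eqref{eq:sample} is governed by the hardest direction of $\beta^*$. For a given contrast $\theta=c\T\beta^*$, one may instead balance that contrast alone and allow signed weights. Put $u=\Sigma^{-1}c$, $\hat u=\hat\Sigma^{-1}c$ and
\[
\mu_c=Q(u\T A\,K_Z),\qquad \hat\mu_c=\Qn(\hat u\T A\,K_Z),
\]
so that $\theta=\ip{\mu_c}{m}$. The population and sample imbalances of weights $\gamma$ are
\[
b(\gamma)=\|P(\gamma K_Z)-\mu_c\|,\qquad \hat b(\gamma)=\|\Pn(\gamma K_Z)-\hat\mu_c\|.
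\]
Define
\begin{equation}\label{eq:contrast}
\hat\gamma=\operatorname*{argmin}_{\gamma\in\mathbb R^n}\Bigl\{\hat b(\gamma)^2+\frac\lambda n\Pn\gamma^2\Bigr\},\qquad
R_c(\tau)=\min_{\gamma\in L^2(P)}\{b(\gamma)^2+\tau P\gamma^2\}.
\end{equation}
The estimator $\hat\theta=\Pn(\hat\gamma Y)$ is of the minimax linear type studied by \citet{hmz}. Up to scaling, $R_c$ is the homoskedastic risk functional of \citet{mou}.

\section{The Augmented Weighted Estimator and Confidence Procedures}\label{s:awe}

\subsection{The Estimator and Its Estimated Variance}

The KRR fit $\hat m$ minimizes $\Pn(Y-f)^2+\eta\|f\|^2$ over $f\in\Hs$. With residuals $\hat\varepsilon_i=Y_i-\hat m(Z_i)$, the AWE is
\[
\bawe=\hat\Sigma^{-1}\{\Pn(\hat wA\hat\varepsilon)+\Qn(A\hat m)\}.
\]
Let $\hat\psi_0$ be $\psi_0$ with $m$, $P_A$ and $P_X$ replaced everywhere by $\hat m$ and the empirical marginals, including inside $\Sigma$ and $\beta^*$. We estimate the variances of $\bawe$ and $\hat\theta$ by
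\[
\hat V=\frac1n\Pn\hat\psi\hat\psi\T,\quad \hat\psi_i=\hat w_i\hat\Sigma^{-1}A_i\hat\varepsilon_i+\hat\psi_0(Z_i),
\qquad\text{and}\qquad
\hat s^2=\frac1n\Pn(\hat\gamma\hat\varepsilon+c\T\hat\psi_0)^2.
\]
These quantities are all computed from the full sample.

\subsection{An Honest Interval}

Suppose that a bound $B>0$ on $\|m\|$ is given. Fix $\alpha\in(0,1)$ and put $\zeta=\Phi^{-1}(1-\alpha/2)$. Let $\hat\sigma^2>0$ be an estimate of $\sigma^2$ from an independent pilot sample, and set $\hat v(\gamma)=n^{-1}\Pn(\hat\sigma^2\gamma^2)$. Following the fixed-design construction of \citet{donoho} and \citet{ak18}, let $\check\gamma$ minimize $B\hat b(\gamma)+\zeta\hat v(\gamma)^{1/2}$ over $\mathbb R^n$. The interval is
\begin{equation}\label{eq:honest}
\Pn(\check\gamma Y)\pm\hat\omega,\qquad
\hat\omega=B\hat b(\check\gamma)+\zeta\Bigl\{\hat v(\check\gamma)+\frac1n\Pn(c\T\hat\psi_0)^2\Bigr\}^{1/2}.
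\end{equation}

\section{Theoretical Properties}\label{s:theory}

\subsection{Assumptions}

\begin{assumption}[Positivity and Treatment Variation]\label{a:design}
The laws $P$ and $Q$ have the same null sets, and $\Sigma$ is positive definite.
\end{assumption}

\begin{assumption}[RKHS Structure]\label{a:kernel}
The kernel is bounded and measurable, $\Hs$ is separable, $m\in\Hs$, and $Q(Af)\ne0$ for some $f\in\Hs$.
\end{assumption}

\begin{assumption}[Compact Features or Square-Integrable Weights]\label{a:either}
At least one of the following holds: \textup{(a)} the set $\{K_z\}$ is totally bounded in $\Hs$; \textup{(b)} $Pw^{*2}<\infty$.
\end{assumption}

\begin{assumption}[Error Condition]\label{a:error}
As $T\to\infty$, $\sup_z\E[\varepsilon^21\{|\varepsilon|>T\}\mid Z=z]\to0$.
\end{assumption}

\begin{assumption}[Outcome Fit]\label{a:fit}
Either \textup{(a)} $\hat m$ is the KRR fit with a nonrandom $\eta$ satisfying $\eta\to0$ and $n\eta\to\infty$, or \textup{(b)} $\hat m$ is any estimator with $\|\hat m-m\|=o_p(1)$.
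\end{assumption}

The last clause of Assumption~\ref{a:kernel} only excludes models in which $\beta^*$ is identically zero. Apart from that clause, all five assumptions follow from those of Theorem~5 of \citet{kw}, which in fact imply both alternatives in Assumption~\ref{a:either}. Bounded oracle weights give (b). Their entropy condition gives (a), because a finite $\epsilon$-net $\{f_j\}$ of $\Hs(1)$ in the supremum norm yields
\[
\|K_z-K_{z'}\|\le2\epsilon+\max_j|f_j(z)-f_j(z')|.
\]
Alternative (a) holds for every continuous kernel on a compact space and places no restriction on overlap. Assumption~\ref{a:fit}(a) involves no source condition on $m$.

\subsection{Theoretical Results}

The first result describes the fitted weights. It replaces the stability assumption of \citet{kw}.

\begin{theorem}[Population Approximation of the Weights]\label{t:weights}
Under Assumptions~\ref{a:design}--\ref{a:either}, $R_n\to0$, $\liminf_n nR_n>0$, and
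\[
\hat R/R_n\overset p\longrightarrow1,\qquad \frac1n\sum_{i=1}^n\{\hat w_i-w_n(Z_i)\}^2=o_p(nR_n).
\]
\end{theorem}

Our main result follows from this approximation. Define
\[
\psi_n=w_n(Z)\Sigma^{-1}A\varepsilon+\psi_0(Z),\qquad V_n=n^{-1}\E[\psi_n\psi_n\T].
\]

\begin{theorem}[Asymptotic Normality around the Population Target]\label{t:main}
Under Assumptions~\ref{a:design}--\ref{a:fit}, $V_n=O(R_n)$ and the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\bawe-\beta^*=\Pn\psi_n+o_p(R_n^{1/2})$ and $\hat V=V_n+o_p(R_n)$.
\item[\textup{(b)}] The L\'evy--Prokhorov distance between the law of $R_n^{-1/2}(\bawe-\beta^*)$ and $\mathcal N(0,V_n/R_n)$ tends to zero.
\item[\textup{(c)}] For every fixed $\kappa>0$, the region
\[
\bigl\{\beta:(\bawe-\beta)\T(\hat V+\kappa\hat R\,\mathbf I)^{-1}(\bawe-\beta)\le\chi^2_{L,1-\alpha}\bigr\}
\]
has diameter $O_p(R_n^{1/2})$, and its probability of covering $\beta^*$ has lower limit at least $1-\alpha$.
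\end{enumerate}
\end{theorem}

The region in (c) uses neither the rate $R_n$ nor a bound on $\|m\|$. The constant $\kappa$ may be arbitrarily small. It is present because $V_n/R_n$ can approach a singular matrix. The parametric regime is a special case.

\begin{corollary}[The Root-$n$ Case]\label{c:rootn}
Under Assumptions~\ref{a:design}--\ref{a:fit}, $nR_n$ is bounded if and only if some nonnegative $w\in L^2(P)$ satisfies $P(wAf)=Q(Af)$ for all $f\in\Hs$. In that case let $w^\circ$ minimize $P(|\Sigma^{-1}A|^2w^2)$ among such functions. Then
\[
\sqrt n(\bawe-\beta^*)\overset d\longrightarrow\mathcal N(0,\Omega),\qquad n\hat V\overset p\longrightarrow\Omega=\operatorname{Var}(w^\circ\Sigma^{-1}A\varepsilon+\psi_0).
\]
If $w^*\in L^2(P)$ and $\Hs$ is dense in $L^2(P)$, then $w^\circ=w^*$.
\end{corollary}

Corollary~\ref{c:rootn} covers the setting of \citet{kw} and replaces their sample-dependent centering by $\beta^*$. With $w^\circ=w^*$ it has the usual efficient influence function, and it is the analogue for \eqref{eq:sample} of the theorem of \citet{hw}. We next ask when the ordinary Wald interval remains valid outside this regime. The answer depends on the condition
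\begin{equation}\label{eq:PI}
\liminf_{\tau\downarrow0}\frac{R_c(2\tau)}{R_c(\tau)}>1.
\end{equation}

\begin{theorem}[Exact Condition for Wald Inference]\label{t:wald}
Suppose Assumptions~\ref{a:design}--\ref{a:error} and~\ref{a:fit}\textup{(a)} hold, $\inf_z\sigma^2(z)>0$, and $\mu_c\ne0$. Hold the law of $(Z,\varepsilon)$ fixed.
\begin{enumerate}
\item[\textup{(a)}] We have $(\hat\theta-\theta)/\hat s\overset d\to\mathcal N(0,1)$ for every $m\in\Hs$ if and only if \eqref{eq:PI} holds. If \eqref{eq:PI} fails, then for some $m\in\Hs$ the coverage of $\hat\theta\pm\zeta\hat s$ tends to zero along a subsequence.
\item[\textup{(b)}] If \eqref{eq:PI} holds and $R(\tau)=O(R_c(\tau))$ as $\tau\downarrow0$, then $(c\T\bawe-\theta)/(c\T\hat Vc)^{1/2}\overset d\to\mathcal N(0,1)$ for every $m\in\Hs$.
\end{enumerate}
\end{theorem}

The proof of (a) uses the fact that the bias at a fixed $m$ is of smaller order than the worst-case error, though not at any uniform rate. Related observations appear in \citet{knapik} for Gaussian sequence models and in \citet{tz}.

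Finally we turn to optimality. Hold the law of $(Z,\varepsilon)$ fixed and let $m$ range over $\Hs(B)$. Call a sequence of intervals $[\underline\theta_n,\overline\theta_n]$ \emph{honest and equal-tailed} if
\[
\limsup_n\sup_{m\in\Hs(B)}\max\bigl\{\Pr\nolimits_m(\theta<\underline\theta_n),\ \Pr\nolimits_m(\theta>\overline\theta_n)\bigr\}\le\alpha/2.
\]
With $0/0=0$, define
\[
\omega_n=\inf_{\gamma\in L^2(P)}\Bigl\{Bb(\gamma)+\zeta\sqrt{P(\sigma^2\gamma^2)/n}\Bigr\},\qquad
v_c=\sup_{f\in\Hs}\frac{\ip{\mu_c}{f}^2}{P(f^2/\sigma^2)}.
\]
The quantity $v_c$ is the contribution of the outcome noise to the efficiency bound.

\begin{theorem}[Optimal Length with the Exact Constant]\label{t:opt}
Suppose Assumptions~\ref{a:design}, \ref{a:kernel}, \ref{a:either}\textup{(a)}, \ref{a:error} and~\ref{a:fit}\textup{(a)} hold, $\inf_z\sigma^2(z)>0$, and $\mu_c\neq0$. Suppose also that $\|\hat\sigma^2-\sigma^2\|_\infty=o_p(1)$ uniformly over $m\in\Hs(B)$.
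\begin{enumerate}
\item[\textup{(a)}] The interval \eqref{eq:honest} is honest and equal-tailed.
\item[\textup{(b)}] If $v_c<\infty$, then $\sqrt n\,\hat\omega\overset p\to\zeta\{v_c+P(c\T\psi_0)^2\}^{1/2}$ for each $m\in\Hs(B)$. If $v_c=\infty$, then $\sqrt n\,\omega_n\to\infty$ and $\hat\omega/\omega_n\overset p\to1$ uniformly over $\Hs(B)$.
\item[\textup{(c)}] Let the errors be Gaussian given $Z$. Every honest equal-tailed interval based on $n$ observations, even one that uses $P$ and $\sigma^2$, satisfies
\[
\liminf_n\Pr\nolimits_{m=0}\bigl\{\overline\theta_n-\underline\theta_n\ge2(1-\epsilon)\omega_n\bigr\}\ge2\Phi(\epsilon\zeta)-1>0
\qquad\text{for every }\epsilon\in(0,1).
\]
\end{enumerate}
\end{theorem}

Thus, with Gaussian errors and an infinite efficiency bound, $\omega_n\{1+o(1)\}$ is the smallest half-length that can be guaranteed with probability tending to one. Part (c) also rules out any estimator whose error is $o_p(\omega_n)$ uniformly over $\Hs(B)$, since adding $\pm\omega_n/4$ to it would give an honest interval. The order $\omega_n\asymp R_c(1/n)^{1/2}$ agrees with \citet{mou}. The two-point argument for (c) follows \citet{donoho} and \citet{low}. The new step is to show that the data-driven interval attains the same constant for every design satisfying positivity.

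\begin{remark}
The pilot sample may consist of $o(n)$ observations set aside from the data. This costs nothing to first order, because $\omega_n\le\omega_{n'}\le(n/n')^{1/2}\omega_n$ for $n'\le n$. Appendix~\ref{app:pilot} gives a suitable $\hat\sigma^2$ that needs no lower bound on the design density.
\end{remark}

\begin{remark}
All limits are taken at a fixed design law, and Theorems~\ref{t:main} and~\ref{t:wald} are also pointwise in $m$. As in the theory of \citet{kw}, we analyze the exact solution of \eqref{eq:sample} with nonrandom tuning. The proofs of Theorems~\ref{t:weights} and~\ref{t:main} and Corollary~\ref{c:rootn} apply unchanged to nonrandom $\lambda\asymp1$.
\end{remark}

\section{Application to a Dirichlet Treatment Model}\label{s:example}

Let $X$ be uniform on $\{0,1\}$, let $L\ge2$, and suppose
\[
A\mid X=0\sim\mathrm{Dirichlet}(1,\dots,1),\qquad A\mid X=1\sim\mathrm{Dirichlet}(q,1,\dots,1).
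\]
Take $K((a,x),(a',x'))=K_A(a,a')1\{x=x'\}$, where $K_A$ generates the Sobolev space of integer order $r>(L-1)/2$ on the simplex. Assumptions~\ref{a:design} and~\ref{a:either}(a) hold. For $q>1$ we have $w^*(a,1)\asymp a_1^{1-q}$, so $Pw^{*2}=\infty$ when $q\ge2$.

\begin{proposition}[Rates in the Dirichlet Model]\label{p:dir}
Let $c\ne0$ have entries summing to zero. If $q>2$, then $v_c=\infty$, condition \eqref{eq:PI} holds, and
\[
R(\tau)\asymp R_c(\tau)\asymp\tau^{(2r+1)/(2r+q-1)}\qquad(\tau\downarrow0).
\]
If the density of $A$ given $X=1$ is instead proportional to $\exp(-1/a_1)$, then \eqref{eq:PI} fails.
\end{proposition}

For $q>2$, under the remaining conditions of Theorem~\ref{t:wald}, the AWE therefore estimates every reallocation effect at the rate $n^{-(2r+1)/(4r+2q-2)}$, and its ordinary Wald interval has asymptotically exact coverage. The analyst does not need to know $q$, and the rate matches the lower bound in Theorem~\ref{t:opt}(c). The exponential design shows that the failure in Theorem~\ref{t:wald}(a) does occur. The region of Theorem~\ref{t:main}(c) and the interval \eqref{eq:honest} remain valid there.

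\appendix

\section{Additional Materials}

\subsection{A Common Formulation}\label{app:form}

Let $\G$ be a separable Hilbert space, $N$ a norm equivalent to its Hilbert norm, and $\phi$ a bounded measurable $\G$-valued function of $z$. Let $g$ be a measurable function bounded between positive constants, and let $I$ be $[0,\infty)$ or $\mathbb R$. Suppose $\mu=P(\rho\phi)\ne0$ for an integrable $\rho$, which is strictly positive when $I=[0,\infty)$. For $I$-valued weights consider
\begin{align}
R(\tau)&=\min_{w\in L^2(P)}\bigl\{N(P(w\phi)-\mu)^2+\tau P(gw^2)\bigr\},\label{eq:genpop}\\
F_n(w)&=N(\Pn(w\phi)-\hat\mu)^2+(\lambda/n)\Pn(gw^2).\label{eq:gensam}
\end{align}
Both objectives are continuous and strongly convex, so both have unique minimizers. For $D\in\Hs^L$ write $D[f]=(\ip{D_l}{f})_{l\le L}$. Our two problems correspond to the following choices.
\begin{center}\small
\begin{tabular}{lccccccc}
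\toprule
Problem&$\G$&$\phi(z)$&$N(D)$&$g$&$I$&$\rho$&$\hat\mu$\\
\midrule
\eqref{eq:pop}&$\Hs^L$&$aK_z$&$\sup_{f\in\Hs(1)}|\Sigma^{-1}D[f]|$&$|\Sigma^{-1}a|^2$&$[0,\infty)$&$w^*$&$\Qn\phi$\\
\eqref{eq:contrast}&$\Hs$&$K_z$&$\|D\|$&$1$&$\mathbb R$&$u\T a\,w^*$&$\hat\mu_c$\\
\bottomrule
\end{tabular}
\end{center}
In the first row $g$ is bounded below because $|a|\ge L^{-1/2}$. The proof of Theorem~\ref{t:opt} uses the second row with $g=\sigma^2$.

Let $\G_0$ be the orthogonal complement of $\{y:\ip{y}{\phi}=0\ P\text{-a.e.}\}$. By separability, $\phi\in\G_0$ almost everywhere under $P$, and hence under $Q$. Each pair $(A_i,X_j)$ has law $P$ or $Q$, so projecting $\phi$ onto $\G_0$ almost surely changes neither problem. We make this reduction first for $K_z$, projecting $m$ and $\hat m$ as well, and then for $aK_z$. We may therefore assume that
\begin{equation}\label{eq:ND}
y\in\G\ \text{ and }\ \ip{y}{\phi}=0\ \ P\text{-a.e.}\quad\Longrightarrow\quad y=0.
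\end{equation}

Let $\Pi_J$ project onto the first $J$ vectors of an orthonormal basis of $\G$. We use three terms throughout.
\begin{itemize}
\item Random elements $x_n=O_p(1)$ are \emph{weakly null} if $\ip{x_n}{v}=o_p(1)$ for each fixed $v$.
\item Random elements $\xi_n=O_p(1)$ are \emph{flat} if $\lim_J\limsup_n\Pr(\|\xi_n-\Pi_J\xi_n\|>\epsilon)=0$ for each $\epsilon>0$.
\item Rowwise i.i.d.\ vectors $U_{ni}$ form a \emph{Lindeberg array} if $n\E|U_{n1}|^2=O(1)$ and $n\E[|U_{n1}|^21\{|U_{n1}|>\epsilon\}]\to0$ for each $\epsilon>0$.
\end{itemize}
The Lindeberg property is preserved by sums and by bounded multipliers. Truncation at $\epsilon$ and Chebyshev's inequality show that it implies
\begin{equation}\label{eq:LLN}
\textstyle\sum_iU_{ni}U_{ni}\T-n\E[U_{n1}U_{n1}\T]=o_p(1).
\end{equation}

We write $\mathcal D_n$ for the $\sigma$-field generated by $Z_1,\dots,Z_n$ and the pilot sample, if there is one. Since $\hat\Sigma-\Sigma=O_p(n^{-1/2})$, we work on the event that $\hat\Sigma$ is invertible. Assumption~\ref{a:error} implies that $\sigma^2$ is bounded.

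\subsection{A Pilot Variance Estimator}\label{app:pilot}

Suppose that the domain of $Z$ is its support, a compact Euclidean set, that $K$ and $\sigma^2$ are continuous, and that $\E\varepsilon^4<\infty$. Given $n_0\to\infty$ pilot observations, let $S_z$ be the smallest closed ball centered at $z$ containing at least $n_0/\log n_0$ of them. Let $\hat\sigma^2(z)$ be $1/n_0$ plus the empirical variance of their outcomes in $S_z$.

For each $\delta>0$, compactness bounds below the probability of every $\delta$-ball centered in the support. Balls form a Vapnik--Chervonenkis class, so the radii of $S_z$ tend to zero uniformly in probability. Centered averages indexed by such a class, with a square-integrable multiplier, are uniformly $O_p(n_0^{-1/2})$ \citep[Theorem~2.14.1]{vw}. Hence the averages of $\varepsilon$ and $\varepsilon^2-\sigma^2$ within $S_z$ are uniformly $O_p(n_0^{-1/2}\log n_0)$. Finally, $\sigma^2$ is uniformly continuous and $\Hs(B)$ is equicontinuous. Thus $\|\hat\sigma^2-\sigma^2\|_\infty=o_p(1)$ uniformly over $\Hs(B)$.

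\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{t:weights}]
The claims about $R_n$ follow from Lemma~\ref{l:pop}. Since $\hat\Sigma\to\Sigma$ in probability, $|\hat\Sigma^{-1}v|/|\Sigma^{-1}v|\to1$ in probability uniformly over $v\ne0$. The objective in \eqref{eq:sample} is therefore $\{1+o_p(1)\}F_n(w)$ uniformly in $w$. By Lemma~\ref{l:V}, $\sqrt n(\Qn-Q)\phi$ is flat. Assumption~\ref{a:either} gives the remaining hypothesis of Lemma~\ref{l:key}, and part (ii) of that lemma is the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We have $Pw_n^2=O(nR_n)$ and $1/n=O(R_n)$, and $\psi_0$ is bounded. Hence $V_n=O(R_n)$. Put $\hat D=\Pn(\hat wAK_Z)-\Qn(AK_Z)$. By Theorem~\ref{t:weights}, $\|\hat D\|^2=O_p(R_n)$ and $\Pn\hat w^2=O_p(nR_n)$.

\emph{Expansion.} Direct substitution gives
\[
\bawe-\beta^*=\hat\Sigma^{-1}\Pn(\hat wA\varepsilon)+\hat\Sigma^{-1}\hat D[m-\hat m]+\{\hat\Sigma^{-1}\Qn(Am)-\beta^*\}.
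\]
The second term is $o_p(R_n^{1/2})$ by Lemma~\ref{l:fit}. The third is $\Pn\psi_0+O_p(1/n)$ by Lemma~\ref{l:V}. For the first,
\[
\E\bigl[|\Pn\{(\hat w-w_n)A\varepsilon\}|^2\mid\mathcal D_n\bigr]\lesssim n^{-1}\Pn(\hat w-w_n)^2=o_p(R_n),
\]
while $\Pn(w_nA\varepsilon)=O_p(R_n^{1/2})$. We may therefore replace $\hat w$ by $w_n$ and $\hat\Sigma$ by $\Sigma$.

\emph{Normality.} By Lemma~\ref{l:key}(i), $t_n=w_n(Z)/(nR_n^{1/2})$ generates a Lindeberg array. For any $\epsilon,T>0$,
\[
n\E[t_n^2\varepsilon^21\{|t_n\varepsilon|>\epsilon\}]
\lesssim n\E[t_n^21\{|t_n|>\epsilon/T\}]+\sup_z\E[\varepsilon^21\{|\varepsilon|>T\}\mid Z=z].
\]
Let $n\to\infty$ and then $T\to\infty$. Since $\psi_0/(nR_n^{1/2})$ is uniformly $O(n^{-1/2})$, it follows that $\psi_n/(nR_n^{1/2})$ generates a centered Lindeberg array. Every subsequence has a further subsequence along which $V_n/R_n\to V$ for some $V\succeq0$. Along it, the Lindeberg--Feller theorem gives $R_n^{-1/2}(\bawe-\beta^*)\overset d\to W\sim\mathcal N(0,V)$. This proves (b).

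\emph{Variance estimation.} Conditioning on $\mathcal D_n$ and using Lemma~\ref{l:fit},
\[
\Pn(\hat w\hat\varepsilon-w_n\varepsilon)^2\le2\Pn\{(\hat w-w_n)^2\varepsilon^2\}+2\Pn\{\hat w^2(\hat m-m)^2\}=o_p(nR_n).
\]
The same lemma gives $\Pn|\hat\psi_0-\psi_0|^2=o_p(1)$, so $\Pn|\hat\psi-\psi_n|^2=o_p(nR_n)$. The Cauchy--Schwarz inequality and \eqref{eq:LLN} now yield $\hat V=V_n+o_p(R_n)$, which completes (a).

\emph{Coverage.} Along the subsequences above, the quadratic form in (c), evaluated at $\beta^*$, converges in law to $W\T(V+\kappa\mathbf I)^{-1}W$. This is a sum of $L$ independent $\chi^2_1$ variables with coefficients in $[0,1)$, so it is stochastically smaller than $\chi^2_L$. The diameter bound follows from $\hat V+\kappa\hat R\,\mathbf I=O_p(R_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rootn}]
Lemma~\ref{l:pop} gives the equivalence and shows that $w_n\to w^\circ$ in $L^2(P)$. Thus $nV_n\to\Omega$, and Theorem~\ref{t:main} applies with $R_n\asymp1/n$. Summing the coordinates of the balance equations gives $P\{(w^\circ-w^*)f\}=0$ for all $f\in\Hs$, which proves the last claim.
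\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wald}]
Let $\gamma_{(\tau)}$ attain $R_c(\tau)$. Put $r_n^2=R_c(\lambda/n)$, $\gamma_n=\gamma_{(\lambda/n)}$, $d_n=P(\gamma_nK_Z)-\mu_c$ and $\hat d=\Pn(\hat\gamma K_Z)-\hat\mu_c$. Then
\begin{equation}\label{eq:dec}
\hat\theta-\theta=\Pn(\hat\gamma\varepsilon)+\ip{\hat d}{m}+\ip{\hat\mu_c-\mu_c}{m}.
\end{equation}
Lemma~\ref{l:key} shows that $\Pn(\hat\gamma-\gamma_n)^2=o_p(nr_n^2)$, that $\|\hat d-d_n\|=o_p(r_n)$, and that $d_n/r_n$ is weakly null. In particular, $\ip{\hat d}{m}=o_p(r_n)$. The other two terms and $\hat s^2$ are handled as in the proof of Theorem~\ref{t:main}, with $\gamma_n$ in place of $w_n\Sigma^{-1}A$. This gives
\[
\hat\theta-\theta=\Pn(\gamma_n\varepsilon+c\T\psi_0)+o_p(r_n),\qquad
\hat s^2=s_n^2+o_p(r_n^2),\qquad s_n^2=\frac{P(\sigma^2\gamma_n^2)+P(c\T\psi_0)^2}{n},
\]
where the summands divided by $nr_n$ form a Lindeberg array.

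\emph{Sufficiency in (a).} Using $\gamma_{(\tau)}$ as a candidate at any other level $\tau'$ gives
\begin{equation}\label{eq:tangent}
R_c(\tau')\le R_c(\tau)+(\tau'-\tau)P\gamma_{(\tau)}^2.
\end{equation}
With $\tau'=2\tau$, condition \eqref{eq:PI} implies $\tau P\gamma_{(\tau)}^2\gtrsim R_c(\tau)$. Thus $s_n\asymp r_n$, and the $t$-statistic is asymptotically standard normal.

\emph{Necessity in (a).} Suppose $R_c(2\tau_k)/R_c(\tau_k)\to1$ for some $\tau_k\downarrow0$. By Lemma~\ref{l:pop}, $nr_n^2\to\infty$, since otherwise this ratio would tend to $2$. For large $k$ choose $n_k$ with $\lambda/n_k\in[3\tau_k/2,2\tau_k]$, and work along $n=n_k$. Apply \eqref{eq:tangent} with $\tau=\lambda/n$ and $\tau'=\tau_k$ to obtain
\[
\frac{\lambda}{3n}P\gamma_n^2\le R_c(2\tau_k)-R_c(\tau_k)=o(r_n^2).
\]
Hence $\|d_n\|/r_n\to1$ and
\[
\Delta_n:=\|\hat d-d_n\|+(n^{-1}\Pn\hat\gamma^2)^{1/2}+n^{-1/2}=o_p(r_n).
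\]
The variable $\Delta_n$ does not depend on $m$. Choose constants $\epsilon_n\downarrow0$ with $\Delta_n=O_p(\epsilon_nr_n)$. For every $m$, \eqref{eq:dec} and Lemmas~\ref{l:V} and~\ref{l:fit} give
\[
\hat\theta-\theta=\ip{d_n}{m}+O_p(\epsilon_nr_n),\qquad\hat s=O_p(\epsilon_nr_n).
\]
The vectors $d_n/(\epsilon_nr_n)$ are unbounded. By the uniform boundedness principle, their inner products with some $m\in\Hs$ are unbounded. For this $m$, $|\hat\theta-\theta|/\hat s\to\infty$ in probability along a further subsequence.

\emph{Part (b).} Let $\tau=\lambda/n$ and $\gamma=w_nu\T A$. By \eqref{eq:pop}, $b(\gamma)^2\le|c|^2R_n$, so for every $M>0$,
\[
R_c(M\tau)\le|c|^2R_n+M\tau P\gamma^2.
\]
Iterating \eqref{eq:PI} and using $R=O(R_c)$, we can fix $M$ such that the left side is at least $2|c|^2R_n$ for large $n$. Therefore $c\T V_nc\ge n^{-1}P(\sigma^2\gamma^2)\gtrsim R_n$, and the claim follows from Theorem~\ref{t:main}.
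\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
To obtain uniformity, we argue along an arbitrary sequence $m_n\in\Hs(B)$. After passing to a subsequence, $m_n$ converges weakly to some $m$, and hence uniformly by Assumption~\ref{a:either}(a). Write $\check b=\hat b(\check\gamma)$, $\check v=\hat v(\check\gamma)$ and $\check\omega=B\check b+\zeta\check v^{1/2}$.

\emph{Step 1: the least favorable function.} Let $v(\gamma)=P(\sigma^2\gamma^2)/n$. The function $\ip{\mu_c}{f}-P(\gamma f)+\zeta v(\gamma)^{1/2}$ is convex and continuous in $\gamma$. It is affine and weakly continuous in $f$ on the weakly compact convex set $\Hs(B)$. Under these conditions the infimum over $\gamma$ and the maximum over $f$ can be exchanged \citep{sion}, which gives
\begin{equation}\label{eq:dual}
\omega_n=\max\{\ip{\mu_c}{f}:\|f\|\le B,\ nP(f^2/\sigma^2)\le\zeta^2\}.
\end{equation}
Let $f_n$ attain the maximum. By Lemma~\ref{l:null}, $\|f_n\|_\infty\to0$. The variable $T_n=n\Pn(f_n^2/\sigma^2)$ has mean at most $\zeta^2$ and variance at most $\zeta^2\|f_n^2/\sigma^2\|_\infty$. Hence $T_n\le\zeta^2+o_p(1)$.

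\emph{Step 2: an upper bound for $\check\omega$.} For a fixed $p\in(0,1)$, the Cauchy--Schwarz inequality and Lemma~\ref{l:key}(ii), with $g=\sigma^2$, give
\[
\check\omega^2\le\min_\gamma\Bigl\{\frac{B^2\hat b(\gamma)^2}{p}+\frac{\zeta^2\hat v(\gamma)}{1-p}\Bigr\}
=\{1+o_p(1)\}\min_\gamma\Bigl\{\frac{B^2b(\gamma)^2}{p}+\frac{\zeta^2v(\gamma)}{1-p}\Bigr\}.
\]
Fix an integer $J\ge3$. Given $\gamma$, put $S=Bb(\gamma)+\zeta v(\gamma)^{1/2}$ and $p^*=Bb(\gamma)/S$. Some $p\in\{1/J,\dots,(J-1)/J\}$ satisfies $p\ge(1-2/J)p^*$ and $1-p\ge(1-2/J)(1-p^*)$. For that $p$, the last expression in braces is at most $S^2/(1-2/J)$. Minimizing over this finite grid and then letting $J$ grow yields
\begin{equation}\label{eq:upper}
\check\omega\le\{1+o_p(1)\}\omega_n.
\end{equation}
Since $\omega_n\to0$ by Lemma~\ref{l:pop}, we also have $\check b=o_p(1)$.

\emph{Step 3: the matching lower bound.} For every $f\in\Hs$,
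\begin{equation}\label{eq:CS}
|\ip{\hat\mu_c}{f}|\le\check b\|f\|+\check v^{1/2}\{n\Pn(f^2/\hat\sigma^2)\}^{1/2}.
\end{equation}
For fixed $f\ne0$ this gives $n\check v\ge\ip{\mu_c}{f}^2/P(f^2/\sigma^2)-o_p(1)$. If $v_c<\infty$, then \eqref{eq:dual} gives $n\omega_n^2\le\zeta^2v_c$. Together with \eqref{eq:upper}, this shows that $n\check v\to v_c>0$ and $\sqrt n\,\check b\to0$ in probability. If $v_c=\infty$, then $n\check v\to\infty$ in probability, so $\sqrt n\,\omega_n\to\infty$. In this case take $f=f_n$ in \eqref{eq:CS}. Step~1 and Lemma~\ref{l:V} give $\omega_n-O_p(n^{-1/2})\le\{1+o_p(1)\}\check\omega$, so $\check\omega/\omega_n\to1$ in probability.

\emph{Step 4: normality of the noise.} With probability tending to one, $\check v>0$. Put $t_i=\check\gamma_i/(n\check v^{1/2})$, so that $\sum_i\hat\sigma^2(Z_i)t_i^2=1$. The first-order condition for $\check\gamma$ provides a subgradient $x_n\in\Hs(1)$ of the norm such that
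\[
Bx_n(Z_i)+\zeta\hat\sigma^2(Z_i)t_i=0,\qquad i=1,\dots,n.
\]
Thus $\Pn x_n^2=O_p(1/n)$. Lemma~\ref{l:null} gives $\|x_n\|_\infty=o_p(1)$, and hence $\max_i|t_i|=o_p(1)$. By Assumption~\ref{a:error} and the Lindeberg--Feller theorem, the law of $U_n=\sum_it_i\varepsilon_i$ given $\mathcal D_n$ converges in probability to $\mathcal N(0,1)$.

\emph{Step 5: coverage and length.} We have
\[
\Pn(\check\gamma Y)-\theta=\check v^{1/2}U_n+\ip{\hat\mu_c-\mu_c}{m_n}+\delta_n,\qquad|\delta_n|\le B\check b.
\]
Let $v_0=P(c\T\psi_0)^2$, computed at $m$. Since $m_n-m$ is weakly null, Lemmas~\ref{l:null} and~\ref{l:V} give $\sqrt n\ip{\hat\mu_c-\mu_c}{m_n}\overset d\to\mathcal N(0,v_0)$. This term is $\mathcal D_n$-measurable, so it is asymptotically independent of $U_n$.

Put $\hat C=\Pn(K_Z\otimes K_Z)$. For the same $(Z_i,\varepsilon_i)$, the KRR fits under $m_n$ and $m$ differ by $h_n=(\hat C+\eta)^{-1}\hat C(m_n-m)$. Here $\|h_n\|\le2B$ and $\Pn h_n^2\le\Pn(m_n-m)^2\to0$, so $\|h_n\|_\infty=o_p(1)$ by Lemma~\ref{l:null}. Lemma~\ref{l:fit} then gives $\hat v_0:=\Pn(c\T\hat\psi_0)^2\overset p\to v_0$. In both cases of Step~3,
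\[
\frac{\check v^{1/2}U_n+\ip{\hat\mu_c-\mu_c}{m_n}}{(\check v+\hat v_0/n)^{1/2}}\overset d\longrightarrow\mathcal N(0,1).
\]
Since $|\delta_n|\le B\check b$, this proves (a). Step~3 and the convergence of $\hat v_0$ prove (b).

\emph{Step 6: part (c).} The functions $m_\pm=\pm(1-\epsilon)f_n$ lie in $\Hs(B)$ and have $\theta=\pm(1-\epsilon)\omega_n$. Given the design, testing $m_-$ against $0$ is a Gaussian shift problem of size $(1-\epsilon)T_n^{1/2}$. Fix $\Delta>(1-\epsilon)\zeta$. The Neyman--Pearson lemma, Step~1 and concavity of $p\mapsto\Phi(\Phi^{-1}(p)+\Delta)$ give, for any events $E_n$,
\[
\Pr\nolimits_0(E_n)\le\Phi\bigl(\Phi^{-1}\{\Pr\nolimits_{m_-}(E_n)\}+\Delta\bigr)+o(1).
\]
Take $E_n=\{\underline\theta_n>-(1-\epsilon)\omega_n\}$, use honesty, and let $\Delta\downarrow(1-\epsilon)\zeta$. Then $\limsup_n\Pr_0(E_n)\le\Phi(-\epsilon\zeta)$. The same argument with $m_+$ applies to $\{\overline\theta_n<(1-\epsilon)\omega_n\}$. Outside these two events the length is at least $2(1-\epsilon)\omega_n$.
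\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dir}]
Write $a=te_1+(1-t)v$, where $t=a_1$ and $v$ lies in the face $\{a_1=0\}$. In both strata $v$ is uniform and independent of $t$. The densities of $t$ are $p_0\propto(1-t)^{L-2}$ and $p_1\propto t^{q-1}(1-t)^{L-2}$. Under $Q$, the density of $t$ is $\bar p=(p_0+p_1)/2$, which is bounded between positive constants on $[0,1/2]$. Set $h=\tau^{1/(2r+q-1)}$.

\emph{Upper bound.} We move the mass on $[0,h]$ inward while preserving moments, a standard device also used by \citet{shirota}. Here the weights must remain nonnegative. Choose polynomials $\chi_j$ with $\int_1^2s^i\chi_j(s)\,ds=1\{i=j\}$ for $0\le i,j<r$. With $H=Mh$ and $M\ge1$, define
\[
\tilde p(t)=\bar p(t)1\{t>h\}+1\{H\le t\le2H\}\sum_{j<r}H^{-j-1}\chi_j(t/H)\int_0^hs^j\bar p(s)\,ds.
\]
The second term is $O(1/M)$. Hence $\tilde p\ge0$ for a large fixed $M$ and all small $h$. The difference $\tilde p-\bar p$ is supported on $[0,2H]$, has $L^1$ norm $O(h)$, and annihilates polynomials of degree less than $r$.

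Take $w(a,0)=w^*(a,0)$ and $w(a,1)=\tilde p(t)/p_1(t)$. Then $Pw^2\lesssim h^{2-q}$. The $l$th coordinate of $P(wAf)-Q(Af)$ is $\frac12\int(\tilde p-\bar p)F$, where $F(t)$ is the average of $a_lf(a,1)$ over $v$. The map $t\mapsto a$ is affine, and the Jacobian of $(t,v)\mapsto a$ is bounded below for $t\le1/2$. Therefore $\|F^{(r)}\|_{L^2[0,1/2]}\lesssim\|f\|$. Taylor's formula bounds the imbalance by $O(h^{r+1/2})\|f\|$, and so
\[
R(\tau)\lesssim h^{2r+1}+\tau h^{2-q}\asymp h^{2r+1}.
\]
Using candidates of the form $\gamma=wu\T A$ shows that $R_c\lesssim R$.

\emph{Lower bound.} The function $u\T a$ does not vanish identically on the face $\{a_1=0\}$. Otherwise $c$ would be a multiple of $\Sigma e_1$, whose entries are all positive. Let $\chi\ge0$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$, and put
\[
f(a,x)=h^{r-1/2}\chi(a_1/h)\,u\T a\,1\{x=1\}.
\]
Then $\|f\|\lesssim1$, $Pf^2\lesssim h^{2r+q-1}=\tau$ and $\ip{\mu_c}{f}\gtrsim h^{r+1/2}$. For every $\gamma$,
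\[
\ip{\mu_c}{f}\le b(\gamma)\|f\|+(P\gamma^2\,Pf^2)^{1/2},
\]
so $R_c(\tau)\gtrsim h^{2r+1}$. The same functions give $v_c\gtrsim h^{2-q}$ for all small $h$, so $v_c=\infty$.

By the two-sided bound, some $M'>2$ satisfies $R_c(M'\tau)\ge2R_c(\tau)$ for small $\tau$. Concavity gives $R_c(2\tau)\ge\{1+1/(M'-1)\}R_c(\tau)$, which is \eqref{eq:PI}.

For the exponential design, use the same $f$ with $h=1/\log(1/\tau)$. Again $Pf^2\lesssim\tau$, so $R_c(\tau)\gtrsim\{\log(1/\tau)\}^{-2r-1}$. Iterating \eqref{eq:PI} would force $R_c(\tau)=O(\tau^\delta)$ for some $\delta>0$. Hence \eqref{eq:PI} fails.
\end{proof}

\section{Auxiliary Lemmas}

Lemmas~\ref{l:pop}--\ref{l:key} use the formulation of Appendix~\ref{app:form}. Let $\pi$ be the projection of $\mathbb R$ onto $I$. Let $w_\tau$ solve \eqref{eq:genpop}, put $d_\tau=P(w_\tau\phi)-\mu$, and define
\[
v^\circ=\inf\{P(gw^2):w\in L^2(P)\text{ is $I$-valued},\ P(w\phi)=\mu\},\qquad\inf\emptyset=\infty.
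\]

\begin{lemma}\label{l:pop}
The function $R$ is positive, nondecreasing and concave. As $\tau\downarrow0$, $R(\tau)\to0$ and $R(\tau)/\tau\uparrow v^\circ$. If $v^\circ<\infty$, then $w_\tau$ converges in $L^2(P)$ to the unique $w^\circ$ attaining $v^\circ$. For each $\tau$ there is a subgradient $y_\tau$ of $N^2/2$ at $d_\tau$ such that
\begin{equation}\label{eq:KKT}
\tau gw_\tau=\pi(-\ip{y_\tau}{\phi}),\qquad\|y_\tau\|\lesssim R(\tau)^{1/2},\qquad\ip{y_\tau}{\mu}=-R(\tau).
\end{equation}
The same identities hold for the minimizer of $F_n$, with $\Pn$, $\hat\mu$ and $\min F_n$ in place of $P$, $\mu$ and $R(\tau)$.
\end{lemma}

\begin{proof}
The function $R$ is a minimum of nondecreasing affine functions, and it is positive because $\mu\ne0$. Using $w=\rho1\{|\rho|\le T\}$, and letting $\tau\to0$ and then $T\to\infty$, shows that $R(\tau)\to0$.

By definition, $R(\tau)/\tau$ is nonincreasing in $\tau$ and at most $v^\circ$. Suppose its limit $v$ is finite. Then $P(gw_\tau^2)\le v$ and $d_\tau\to0$. Any weak cluster point $w$ of $w_\tau$ is $I$-valued, balances exactly, and satisfies $P(gw^2)\le v\le v^\circ$. Hence $v=v^\circ$, and $w=w^\circ$ by strict convexity. The weighted norms converge as well, so the convergence is strong.

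The first identity in \eqref{eq:KKT} is the first-order condition for a continuous convex function on the cone of $I$-valued weights. We choose the version of $w_\tau$ for which it holds everywhere. Any subgradient $y$ of $N^2/2$ at $d$ satisfies $\ip{y}{d}=N(d)^2$ and $\|y\|\lesssim N(d)$. Therefore
\[
\ip{y_\tau}{\mu}=P(w_\tau\ip{y_\tau}{\phi})-N(d_\tau)^2=-\tau P(gw_\tau^2)-N(d_\tau)^2=-R(\tau).
\]
The sample calculation is identical.
\end{proof}

\begin{lemma}\label{l:null}
\textup{(i)} Let $x_n=O_p(1)$ in $\G$. Suppose that $P\pi(-\ip{x_n}{\phi})^2=o_p(1)$ or $\Pn\pi(-\ip{x_n}{\phi})^2=o_p(1)$. If $I=[0,\infty)$, suppose also that $\ip{x_n}{\mu}=o_p(1)$. Then $x_n$ is weakly null.

\textup{(ii)} If $x_n$ is weakly null and $\xi_n$ is flat, then $\ip{x_n}{\xi_n}=o_p(1)$, whatever their dependence. If $x_n$ is weakly null and $\phi$ has totally bounded range, then $\sup_z|\ip{x_n}{\phi(z)}|=o_p(1)$.
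\end{lemma}

\begin{proof}
For (i), it suffices to work on a fixed closed ball of $\G$, which is compact and metrizable in the weak topology. The functions $\pi(-\ip{x}{\phi(z)})^2$ are uniformly bounded and continuous in $x$. A bounded class indexed continuously by a compact metric space obeys the uniform law of large numbers \citep[Example~19.8]{vdv}. Hence the hypothesis with $\Pn$ implies the one with $P$.

Define
\[
\Gamma(x)=P\pi(-\ip{x}{\phi})^2+|\ip{x}{\mu}|\,1\{I=[0,\infty)\}.
\]
By bounded convergence, $\Gamma$ is weakly continuous on the ball. Suppose $\Gamma(x)=0$. If $I=\mathbb R$, then $\ip{x}{\phi}=0$ almost everywhere. If $I=[0,\infty)$, then $\ip{x}{\phi}\ge0$ almost everywhere and $P(\rho\ip{x}{\phi})=0$, which gives the same conclusion because $\rho>0$. By \eqref{eq:ND}, $x=0$. Thus $\Gamma$ has a positive lower bound on the compact part of the ball where $|\ip{x}{v}|\ge\epsilon$. Since $\Gamma(x_n)=o_p(1)$, part (i) follows.

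For (ii), use $|\ip{x_n}{\xi_n}|\le\|\Pi_Jx_n\|\|\xi_n\|+\|x_n\|\|\xi_n-\Pi_J\xi_n\|$, and let $n\to\infty$ and then $J\to\infty$. For the last claim, cover the range of $\phi$ by finitely many small balls.
\end{proof}

The next lemma is the central step. The sampling error in the imbalance can be as large as $R_n^{1/2}$, so a bound on its norm would not suffice. However, this error is flat and the dual solutions are weakly null, so they are asymptotically orthogonal.

\begin{lemma}\label{l:key}
Suppose that $\phi$ has totally bounded range or that $v^\circ<\infty$, and that $\sqrt n(\hat\mu-\mu)$ is flat. Write $R_n,w_n,d_n,y_n$ for the population quantities at $\tau=\lambda/n$. Let $\hat w$ minimize over $I^n$ a function $\hat F$ satisfying $|\hat F-F_n|\le e_nF_n$, where $e_n=o_p(1)$. Then:
\begin{enumerate}
\item[\textup{(i)}] $y_n/R_n^{1/2}$ is weakly null, and $w_n(Z_i)/(nR_n^{1/2})$ is a Lindeberg array;
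\item[\textup{(ii)}] $\Pn(\hat w-w_n)^2=o_p(nR_n)$ and $\hat F(\hat w)/R_n\overset p\to1$;
\item[\textup{(iii)}] if $N$ is the Hilbert norm and $\hat F=F_n$, then $y_n=d_n$ and $\|\Pn(\hat w\phi)-\hat\mu-d_n\|=o_p(R_n^{1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use throughout that $\tau=\lambda/n$, $1/n=O(R_n)$ and $Pw_n^2=O(nR_n)$.

\emph{Step 1: part (i).} Put $x_n=y_n/R_n^{1/2}$. By \eqref{eq:KKT}, $x_n$ is bounded and
\[
P\pi(-\ip{x_n}{\phi})^2=\tau^2P(g^2w_n^2)/R_n=O(\tau),\qquad\ip{x_n}{\mu}=-R_n^{1/2}\to0.
\]
Lemma~\ref{l:null} shows that $x_n$ is weakly null. If $\phi$ has totally bounded range, then
\[
\|w_n\|_\infty/(nR_n^{1/2})\lesssim\sup_z|\ip{x_n}{\phi(z)}|\to0.
\]
If $v^\circ<\infty$, then $w_n^2$ is uniformly integrable by Lemma~\ref{l:pop}, and $nR_n^{1/2}\to\infty$. In either case the Lindeberg condition holds.

\emph{Step 2: the sampling error is flat.} Let $\xi_n=(\Pn-P)(w_n\phi)-(\hat\mu-\mu)$. For every $J\ge0$, with $\Pi_0=0$,
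\[
R_n^{-1}\E\bigl\|(\Pn-P)\{w_n(\phi-\Pi_J\phi)\}\bigr\|^2\le\frac{P(w_n^2\|\phi-\Pi_J\phi\|^2)}{nR_n}.
\]
The right side is bounded, and its upper limit in $n$ tends to zero as $J\to\infty$. In the totally bounded case this holds because $\Pi_J\phi\to\phi$ uniformly. In the other case it follows from $w_n\to w^\circ$ in $L^2(P)$ and dominated convergence. Hence $\xi_n/R_n^{1/2}$ is flat.

\emph{Step 3: the sample dual solution is weakly null.} Let $\tilde w$ minimize $F_n$, with value $\tilde R$, imbalance $\tilde d=\Pn(\tilde w\phi)-\hat\mu$ and subgradient $\tilde y$ as in Lemma~\ref{l:pop}. Then
\[
\tilde R\le F_n(w_n)=N(d_n+\xi_n)^2+\tau\Pn(gw_n^2)=O_p(R_n).
\]
By the sample form of \eqref{eq:KKT}, $\tilde x=\tilde y/R_n^{1/2}$ is $O_p(1)$, with $\Pn\pi(-\ip{\tilde x}{\phi})^2=O_p(\tau)$ and $\ip{\tilde x}{\hat\mu}=-\tilde R/R_n^{1/2}=o_p(1)$. Since $\hat\mu\to\mu$ in probability, Lemma~\ref{l:null}(i) shows that $\tilde x$ is weakly null. Lemma~\ref{l:null}(ii) now gives
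\begin{equation}\label{eq:orth}
\ip{y_n}{\xi_n}=o_p(R_n),\qquad\ip{\tilde y}{\xi_n}=o_p(R_n).
\end{equation}

\emph{Step 4: comparison.} Put $\delta=\tilde w-w_n$, so that $\tilde d-d_n=\Pn(\delta\phi)+\xi_n$. At every sample point, the two first-order conditions give
\[
(\ip{y_n}{\phi}+\tau gw_n)\delta\ge0,\qquad(\ip{\tilde y}{\phi}+\tau g\tilde w)\delta\le0.
\]
Combining these with the subgradient inequalities for $N^2/2$ yields
\begin{align*}
\ip{y_n}{\xi_n}-\tau\Pn(gw_n\delta)
&\le\ip{y_n}{\tilde d-d_n}\le\tfrac12\{N(\tilde d)^2-N(d_n)^2\}\\
&\le\ip{\tilde y}{\tilde d-d_n}\le\ip{\tilde y}{\xi_n}-\tau\Pn(g\tilde w\delta).
\end{align*}
Comparing the two ends and using \eqref{eq:orth},
\[
\tau\Pn(g\delta^2)\le\ip{\tilde y-y_n}{\xi_n}=o_p(R_n).
\]
By the Cauchy--Schwarz inequality, both ends of the chain are then $o_p(R_n)$, and hence so is every member. In particular, $N(\tilde d)^2=N(d_n)^2+o_p(R_n)$. Part (i) and \eqref{eq:LLN} give $\tau\Pn(gw_n^2)=\tau P(gw_n^2)+o_p(R_n)$, and $w_n$ may be replaced by $\tilde w$ on the left. Therefore $\tilde R/R_n\to1$ in probability.

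For the Hilbert norm, $y_n=d_n$ and $\tilde y=\tilde d$. Subtracting the second member of the chain from the fourth gives $\|\tilde d-d_n\|^2=o_p(R_n)$, which proves (iii).

\emph{Step 5: the perturbed objective.} The bound on $|\hat F-F_n|$ implies that both $\hat F(\hat w)$ and $F_n(\hat w)$ equal $\{1+o_p(1)\}\tilde R$. By strong convexity,
\[
\tau\Pn\{g(\hat w-\tilde w)^2\}\le F_n(\hat w)-\tilde R=o_p(R_n).
\]
Together with Step~4, this proves (ii).
\end{proof}

\begin{lemma}\label{l:V}
Under Assumptions~\ref{a:design} and~\ref{a:kernel}, $\sqrt n(\Qn-Q)(AK_Z)$ and $\sqrt n(\hat\mu_c-\mu_c)$ are flat, and
\[
\hat\Sigma^{-1}\Qn(Am)-\beta^*=\Pn\psi_0+O_p(1/n).
\]
In particular, $\ip{\hat\mu_c-\mu_c}{m}=\Pn c\T\psi_0+O_p(1/n)$.
\end{lemma}

\begin{proof}
For a bounded Hilbert-valued $h$, put $h_A(a)=\E h(a,X)-Qh$, $h_X(x)=\E h(A,x)-Qh$ and $\tilde h=h-Qh-h_A-h_X$. Then
\[
(\Qn-Q)h=\Pn(h_A+h_X)+\Qn\tilde h.
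\]
The diagonal terms of $\Qn\tilde h$ contribute $O(1/n)$. Two off-diagonal terms, indexed by $(i,j)$ and $(i',j')$, are orthogonal in expectation unless $\{i,j\}=\{i',j'\}$. Thus $\Qn\tilde h=O_p(1/n)$. The normalized i.i.d.\ average $\sqrt n\,\Pn(h_A+h_X)$ is flat by a second-moment bound and dominated convergence. Taking $h=aK_z$ gives the first claim. The second follows from
\[
\hat\mu_c-\mu_c=\hat u\T(\Qn-Q)(AK_Z)+(\hat u-u)\T Q(AK_Z),
\]
because $\hat u-u=O_p(n^{-1/2})$ and the last term lies in a fixed finite-dimensional space. Finally, taking $h=am$ gives $\Qn(Am)-\hat\Sigma\beta^*=\Sigma\,\Pn\psi_0+O_p(1/n)$. Multiply by $\hat\Sigma^{-1}$ and use $P\psi_0=0$.
\end{proof}

\begin{lemma}\label{l:fit}
Suppose Assumptions~\ref{a:design}, \ref{a:kernel}, \ref{a:error} and~\ref{a:fit} hold. For any finite $\mathcal D_n$-measurable family $\{h_j\}\subset\Hs$, whose size may grow with $n$,
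\begin{equation}\label{eq:fit}
\textstyle\sum_j\ip{h_j}{\hat m-m}^2=o_p(1)\sum_j\|h_j\|^2.
\end{equation}
Consequently, $\Pn\{w^2(\hat m-m)^2\}=o_p(1)\Pn w^2$ for $\mathcal D_n$-measurable weights $w$, and $\Pn|\hat\psi_0-\psi_0|^2=o_p(1)$.
\end{lemma}

\begin{proof}
Under Assumption~\ref{a:fit}(b), \eqref{eq:fit} is the Cauchy--Schwarz inequality. For KRR, let $C=P(K_Z\otimes K_Z)$ and $\hat C=\Pn(K_Z\otimes K_Z)$. Then
\[
\hat m-m=-\eta(\hat C+\eta)^{-1}m+(\hat C+\eta)^{-1}\Pn(\varepsilon K_Z).
\]
Since $t/(t+\eta)^2\le1/(4\eta)$ for $t\ge0$,
\[
\E[\ip{h_j}{\hat m-m}^2\mid\mathcal D_n]\le\Bigl\{\|\eta(\hat C+\eta)^{-1}m\|^2+\frac{\|\sigma^2\|_\infty}{4n\eta}\Bigr\}\|h_j\|^2.
\]
Fix $\eta_0>0$. Once $\eta\le\eta_0$, the norm in braces is at most $\|\eta_0(\hat C+\eta_0)^{-1}m\|$. This converges in probability to $\|\eta_0(C+\eta_0)^{-1}m\|$, because $\hat C\to C$ in Hilbert--Schmidt norm. The limit tends to zero as $\eta_0\downarrow0$, since $C$ is injective by \eqref{eq:ND}. The conditional Markov inequality now proves \eqref{eq:fit}.

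Taking $h_i=w_iK_{Z_i}$ gives the weighted claim. For the last claim, apply \eqref{eq:fit} to the bounded families
\[
\Bigl\{\frac1n\sum_jK_{(A_i,X_j)}\Bigr\}_{i},\qquad\Bigl\{\frac1n\sum_jA_{jl}K_{(A_j,X_i)}\Bigr\}_{i,l},\qquad\{\Qn(A_lK_Z)\}_l.
\]
This shows that replacing $\hat m$ by $m$ changes $\hat\psi_0$ by $o_p(1)$ in $L^2(\Pn)$. Conditioning on $Z_i$ shows that $n^{-1}\sum_jm(A_i,X_j)-\bar m(A_i)$ and $n^{-1}\sum_jA_jm(A_j,X_i)-\nu(X_i)$ have mean square $O(1/n)$. Consistency of $\hat\Sigma$ and Lemma~\ref{l:V} complete the proof.
\end{proof}

\end{document}
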